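# CENTERED GUIDANCE AND VALUE CONVERGENCE FROM ONE QUADRATIC INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A value learner can be guided by action comparisons while it continues to learn from rewards. The main theorem of the COMPASS paper states that, in a finite-horizon tabular problem, such a learner converges to the optimal values if the comparisons are exact or their weight vanishes. The original proof follows a maximal error at each stage and solves a triangular system of differential inequalities. This note proves the full theorem with one weighted sum of squares. Geometric weights across stages make the Bellman backup at least halve the error, and convexity bounds the guidance term in one line. Both convergence statements then follow from the same scalar inequality.

## 1 INTRODUCTION

A guided learner receives two signals at each state. The Bellman target pulls its values toward a one-step lookahead, and an auxiliary loss pulls its action gaps toward those of a frozen score model. Theorem 1 of the COMPASS paper (Anonymous, 2027) gives conditions under which the combined update still reaches $Q^*$.

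The natural way to prove this is to differentiate the squared error. Unfortunately, that quantity can increase.

Take an undiscounted problem in which five initial actions all lead to one final state with a single action. Let each initial value be too large by 1 and the final value too large by 2. The final error falls at rate 2, but all five initial errors rise at rate 1. The squared error therefore has derivative $10-8>0$. Exact centered guidance does nothing here, since every action gap is already correct.

The increase occurs because one late error is copied into many earlier entries. Errors travel only backward through the stages, so we can pay for those copies by giving later stages more weight. If all actions at a state share a weight, the guidance term remains the gradient of a convex function, and the direct calculation succeeds.

## 2 RELATED WORK

**Centered guidance.** The update and the theorem are due to Anonymous (2027), whose Appendix A.1 contains the only earlier proof known to us. Section 5.2 compares the two arguments. That paper's Theorem 2, a separate return bound, is not the subject of this note.

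**Stability of Q-learning flows.** Borkar & Soumyanath (1997) analyze $\dot x=F(x)-x$ using distance to a fixed point as a Lyapunov function. Lee & Na (2024) avoid the nonsmooth maximum norm with a polynomial whose degree depends on the dimension and on a discount $\gamma<1$. For finite horizons, Sirignano & Spiliopoulos (2019) argue recursively over stages. De Asis et al. (2020) use a Lyapunov function under an additional inequality between errors at consecutive horizons. These analyses have no guidance loss. Here a quadratic handles both terms of the update, including at $\gamma=1$.

**Weighted norms and convex penalties.** Both ingredients of our proof are classical. Weighted maximum norms make terminating dynamic programs contractive (Tseng, 1990), and geometric rescaling makes a strictly triangular matrix small (Horn & Johnson, 2013, Section 5.6). Attouch & Czarnecki (2010, Lemma 2.1 and Theorem 2.2) differentiate a squared distance along a monotone flow and control a time-weighted convex penalty by its tangent inequality. We use the same calculation, and conclude as in input-to-state stability (Sontag, 1989). Our contribution is to combine these ideas in one inner product for the guided update. Every estimate is proved directly.

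## 3 PROBLEM SETUP

Consider a finite Markov decision process with horizon $H$, bounded rewards, discount $0<\gamma\le1$, and zero terminal value. Each nonterminal state $s$ includes its stage $k(s)\in\{0,\dots,H-1\}$ and has a nonempty legal action set $\mathcal A(s)$. Transitions increase the stage by one.

Let $N$ be the total number of legal state–action pairs. For a table $Q\in\mathbb R^N$, write $Q_s=Q(s,\cdot)$ and

$$(BQ)(s,a)=r(s,a)+\gamma\,\mathbb E\Big[\max_{b\in\mathcal A(s')}Q(s',b)\,\Big|\,s,a\Big],$$

where the expectation is zero at the last stage. The optimal table satisfies $BQ^*=Q^*$.

At a state with $m$ actions, centering is the symmetric matrix $C=I-\frac1m\mathbf 1\mathbf 1^\top$. It acts on tables state by state. For $\delta>0$, the Huber loss $h_\delta(x)$ equals $x^2/2$ when $|x|\le\delta$ and $\delta|x|-\delta^2/2$ otherwise. Its derivative $\psi_\delta$ clips to $[-\delta,\delta]$ and is applied entrywise.

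Fix any table $T$ of guidance scores, denoted $T_K$ in COMPASS, and a bounded measurable schedule $\beta(t)\ge0$. The update is

$$\dot Q=BQ-Q-\beta(t)\,G(Q),\qquad G(Q)=C\psi_\delta\big(C(Q-T)\big).\tag{1}$$

The right side is measurable in $t$, bounded at $Q=0$, and globally Lipschitz in $Q$ uniformly in $t$. By Carathéodory's existence and uniqueness theorem, each initial condition gives a unique global, locally absolutely continuous solution (Hale, 1980, Section I.5). As in the original paper, differential relations hold almost everywhere.

## 4 METHOD

**Weighting the stages.** Give state $s$ the weight $w_s=(4N)^{k(s)}$, and define

$$\langle x,y\rangle=\sum_s w_s\,x_s^\top y_s,\qquad \|x\|^2=\langle x,x\rangle.$$

The factor $N$ pays for copying an error into other entries. The factor 4 leaves a contraction of $1/2$.

**Treating guidance as a gradient.** The auxiliary loss at state $s$ is

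$$\ell_s(q)=\sum_{a\in\mathcal A(s)}h_\delta\big([C(q-T_s)]_a\big).$$

It is nonnegative and convex because $h_\delta$ is. Since $C$ is symmetric, $\nabla\ell_s(Q_s)=G(Q)_s$. We measure the imperfection of the guidance by the finite constant

$$L^*=\sum_s w_s\,\ell_s(Q^*_s).$$

## 5 THEORETICAL ANALYSIS

We state the theorem, compare the proofs, and record three further estimates. Appendix A contains the proofs.

### 5.1 One inequality for both kinds of guidance

**Theorem 1 (Centered guidance and value convergence; Anonymous, 2027).** The update (1) has the following properties.

1. The auxiliary term has mean zero over the legal actions at each state.
2. If $CT=CQ^*$ at every state, then $Q^*$ is a globally asymptotically stable equilibrium.
3. For arbitrary fixed $T$, if $\beta(t)\to0$, then $Q(t)\to Q^*$ from every initialization.

Parts 2 and 3 both follow from

$$\boxed{\ \frac{d}{dt}\|Q-Q^*\|^2\le-\|Q-Q^*\|^2+2\beta(t)L^*.\ }\tag{2}$$

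The last term is a product. Exact guidance makes $L^*$ zero, and a vanishing schedule sends $\beta$ to zero.

### 5.2 What the weights remove from the proof

| Task | Original proof | This proof |
|---|---|---|
| Measure the error | $H$ stagewise maxima | One quadratic |
| Differentiate it | Account for changes of the maximizing coordinate | Chain rule |
| Control guidance | Compare coordinates at positive and negative extrema, using monotonicity and a Lipschitz bound | One tangent inequality |
| Couple the stages | Compare with a triangular linear system and solve it | Add $N$ identical bounds |
| Conclude | Bound a truncated exponential series and split a convolution | Integrate (2) |

The shorter argument also shows that convergence does not depend on the particular form of the loss. Its proof applies unchanged to any nonnegative convex $\ell_s$ with Lipschitz gradient, where exact guidance means $\ell_s(Q_s^*)=0$ at every state.

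### 5.3 Rates, bias, and discrete steps

The COMPASS appendix also gives a decay rate, a bias bound, and a discrete variant. These are not part of Theorem 1, but each has a counterpart here. Write $|\cdot|_2$ for the unweighted Euclidean norm and $\varepsilon=\|C(T-Q^*)\|$.

**Proposition 1 (Further estimates).**

(a) If $\varepsilon=0$, then for $t\ge1$,
$$|Q(t)-Q^*|_2\le(\sqrt N\,t)^{H-1}e^{1-t}\,|Q(0)-Q^*|_2.$$

(b) If $\beta$ is constant, then $\limsup_{t\to\infty}\|Q(t)-Q^*\|\le2\beta\varepsilon$.

(c) Let $Q^{n+1}=Q^n+\eta[BQ^n-Q^n-\beta_nG(Q^n)]$, with $0\le\beta_n\le\bar\beta$ and $0<\eta\le2/(2+\bar\beta)$. If $\varepsilon=0$ or $\beta_n\to0$, then $Q^n\to Q^*$.

Parts (a) and (b) have the same orders in $t$ and $\beta$ as the original estimates. The step-size range in (c) contains the original range $\eta\le1/(1+\bar\beta)$.

## 6 CONCLUSION, LIMITATIONS, AND FUTURE WORK

**Conclusion.** With geometric stage weights, the COMPASS convergence theorem follows by differentiating the squared error once.

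**Limitations.** The weights grow exponentially with the horizon. The original argument gives maximum-norm estimates with constants independent of $N$, which we do not recover and which remain preferable as numerical bounds. Both proofs concern tabular values with population targets.

**Future work.** A quadratic Lyapunov function is convenient for handling martingale noise, so the same weights may be useful for sampled updates.

## REPRODUCIBILITY STATEMENT

Appendix A.1 is the complete proof of Theorem 1 and uses only Sections 3 and 4. No claim depends on computation or experiments.

## AI USE STATEMENT

This note, including its proofs, was written by a large language model.

## A THEORY DETAILS

Appendix A.1 proves Theorem 1. Appendix A.2 proves Proposition 1 and is not needed for the theorem. Throughout, $v=Q-Q^*$.

### A.1 Proof of Theorem 1

**Statewise mean.** Part 1 follows from $\mathbf 1^\top C=0$.

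**Bellman term.** The table $BQ-Q^*=BQ-BQ^*$ vanishes at the last stage. At any earlier stage, $\gamma\le1$ and $|\max x-\max y|\le\max|x-y|$ give

$$w_s\,\big[(BQ-Q^*)(s,a)\big]^2\le w_s\max_{\substack{k(s')=k(s)+1\\ b\in\mathcal A(s')}}v(s',b)^2\le\frac{\|v\|^2}{4N},$$

because each such $v(s',b)^2$ appears in $\|v\|^2$ with weight $4Nw_s$. Summing over the $N$ pairs yields

$$\|BQ-Q^*\|\le\tfrac12\|v\|.\tag{3}$$

**Guidance term.** A convex function lies above its tangents, and $\ell_s\ge0$. Hence

$$-v_s^\top\nabla\ell_s(Q_s)\le\ell_s(Q^*_s)-\ell_s(Q_s)\le\ell_s(Q^*_s).$$

Summing with weights $w_s$ yields

$$-\langle v,G(Q)\rangle\le L^*.\tag{4}$$

**Convergence.** By (1), Cauchy–Schwarz, (3), and (4),

$$\frac{d}{dt}\|v\|^2=2\langle v,BQ-Q^*\rangle-2\|v\|^2-2\beta\langle v,G(Q)\rangle\le-\|v\|^2+2\beta L^*,\tag{5}$$

which is (2). Multiplying by $e^t$ and integrating gives, for $t\ge u\ge0$,

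$$\|v(t)\|^2\le e^{-(t-u)}\|v(u)\|^2+2L^*\sup_{\tau\ge u}\beta(\tau).\tag{6}$$

If $CT=CQ^*$, each $\ell_s$ attains its minimum value 0 at $Q^*_s$, so $G(Q^*)=0$ and $L^*=0$. Thus $Q^*$ is an equilibrium, and (6) shows that it is globally exponentially stable, uniformly in the starting time. This proves part 2.

If $\beta(t)\to0$, let $t\to\infty$ and then $u\to\infty$ in (6). This proves part 3. ∎

### A.2 Proof of Proposition 1

**Decay rate.** Fix $\rho\in(0,1]$ and replace the base $4N$ of the weights by $N/\rho^2$. The constant $1/2$ in (3) becomes $\rho$. Since $L^*=0$, the calculation in (5) gives $\|v(t)\|\le e^{-(1-\rho)t}\|v(0)\|$ in the new norm. The weights lie between 1 and $(N/\rho^2)^{H-1}$, so

$$|v(t)|_2\le(\sqrt N/\rho)^{H-1}e^{-(1-\rho)t}|v(0)|_2.$$

This holds for every $\rho\in(0,1]$ and $t\ge0$. Taking $\rho=1/t$ proves (a).

**Persistent guidance.** Return to the base $4N$, and let $g=C\psi_\delta(Cv)$ be the gradient that exact guidance would supply. The weights are constant within each state, so $C$ is an orthogonal projection for $\langle\cdot,\cdot\rangle$. Since $\psi_\delta$ is 1-Lipschitz and $x\psi_\delta(x)\ge\psi_\delta(x)^2$,

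$$\|G(Q)-g\|\le\varepsilon,\qquad\langle v,g\rangle=\langle Cv,\psi_\delta(Cv)\rangle\ge\|\psi_\delta(Cv)\|^2\ge\|g\|^2.\tag{7}$$

In particular, $-\langle v,G(Q)\rangle\le\varepsilon\|v\|$. Using this in place of (4) gives

$$\frac{d}{dt}\|v\|^2\le-\|v\|^2+2\beta\varepsilon\|v\|\le-\tfrac12\|v\|^2+2\beta^2\varepsilon^2.$$

Integration gives $\limsup_{t\to\infty}\|v(t)\|^2\le4\beta^2\varepsilon^2$, proving (b).

**Discrete updates.** Write $v^n=Q^n-Q^*$ and $g^n=C\psi_\delta(Cv^n)$. Then

$$v^{n+1}=\big[(1-\eta)v^n-\eta\beta_ng^n\big]+\eta(BQ^n-Q^*)-\eta\beta_n\big(G(Q^n)-g^n\big).$$

The step-size condition gives $0\le\eta\beta_n\le2(1-\eta)$. By (7), the squared norm of the bracket is at most

$$(1-\eta)^2\|v^n\|^2-\eta\beta_n\big[2(1-\eta)-\eta\beta_n\big]\|g^n\|^2\le(1-\eta)^2\|v^n\|^2.$$

Applying (3) and (7) to the other two terms gives $\|v^{n+1}\|\le(1-\eta/2)\|v^n\|+\eta\beta_n\varepsilon$. Therefore, for $n\ge j$,

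$$\|v^n\|\le(1-\eta/2)^{n-j}\|v^j\|+2\varepsilon\sup_{i\ge j}\beta_i.$$

Letting $n\to\infty$ and then $j\to\infty$ proves (c). ∎
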